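# The Price of Not Pooling: Sharp Communication Limits for Decentralized Detection of Rare Novelties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when exchanging models can replace pooling data in novelty detection with false discovery rate (FDR) control. Each of $K$ agents holds $m$ test points in $\mathbb R^d$, has its own Gaussian null, and may send $B$ bits. A fraction $\varepsilon$ of the points carry a common unknown shift. Up to factors $d^{o(1)}$, the network can identify these points if and only if
$$\max\{\varepsilon m,\ \ \varepsilon^2Km\min(1,B/d),\ \ \varepsilon K\min(m,\lfloor B/d\rfloor)\}$$
exceeds $d$. Above this threshold, a two-round protocol has power tending to one and distribution-free, finite-sample FDR control. Below it, no protocol beats random guessing, however many rounds it uses. Thus, when no agent can succeed alone, compact models need $1/\varepsilon$ times as much data as pooling, and matching the pooled sample size requires messages about as long as the datasets. The converse rests on an inequality showing that a protocol sees only low-degree statistics of the records it does not disclose.

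## I. Introduction

A novelty detector is useful only if most of its alarms are real. The FDR [1] formalizes this requirement, and conformal methods [2], [3] control it in finite samples for learned scores. AdaDetect [3] learns its score from the unlabeled test data, so it can discover what the novelties look like. When novelties are rare and the dimension is high, a single site may hold too few of them to do so.

Most decentralized FDR procedures start from given test statistics and coordinate the rejection thresholds [4]–[7]. Loh and Xiang [8] instead let the agents exchange quantized score models. They give FDR guarantees and observe almost no loss of power in simulations, even with one-bit weights. This leaves open the question behind their proposal: can exchanging models be as powerful as pooling data, and at what cost in bits?

We answer this question for rare Gaussian novelties, over all interactive protocols. The best of three simple strategies is always optimal: learning alone, averaging local models, or forwarding raw records. There can be a polynomially wide range of budgets in which larger models give no improvement. Moreover, a network that improves on both local learning and averaging must disclose about $d/\varepsilon$ normal records, whatever its bandwidth.

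The closest earlier work concerns estimation and streaming. Braverman et al. [9] and Barnes, Han and Özgür [10] give interactive lower bounds for Gaussian mean estimation. These have the form of our bound for $B<d$, and we use the Fisher information approach of [10]. Dudeja and Hsu [11] treat hidden-direction models by separating low- and high-degree terms. Garg et al. [12] show that streaming detection of a rare sparse Gaussian component has sample size proportional to $1/\varepsilon^2$ with logarithmic memory, against $1/\varepsilon$ with unrestricted memory. The tradeoffs in [11], [12] constrain a product of samples and bits, so they weaken as the budget grows. For our identification problem we prove that the $1/\varepsilon^2$ barrier persists over a range of budgets, and we find where it ends.

## II. Background

### A. Problem Statement

Agent $j\in\{1,\dots,K\}$ holds test points $X^{(j)}_1,\dots,X^{(j)}_m$ and null samples $Y^{(j)}_1,\dots,Y^{(j)}_{2m}$ in $\mathbb R^d$. Put $N=Km$.

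**Definition 1 (Protocol).** A *$B$-bit protocol* is a binary tree whose internal nodes are owned by agents. At each node, the owner broadcasts a bit computed from its data, its private randomness and the transcript. Each agent owns at most $B$ nodes on any path, and public randomness may select the tree. At a leaf, each agent uses everything it knows to choose which of its test points to reject.

This covers model exchange, multi-round federated training and iterative threshold search. A server that holds no data is free, since every agent can simulate it.

### B. Notation and Data Assumptions

Let $R$, $V$ and $S=R-V$ be the numbers of all, false and true rejections in the network. Let $N_1$ be the number of novelties. Set
$$\mathrm{FDP}=\frac{V}{R\vee1},\quad \mathrm{TDP}=\frac{S}{N_1\vee1},\quad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\quad \mathrm{Pow}=\mathbb E\,\mathrm{TDP}.$$
Rejecting everything with probability $\alpha$ controls the FDR at level $\alpha$ and has power about $\alpha$. We therefore measure the advantage over guessing by $\mathrm{Pow}-\mathrm{FDR}$.

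FDR control will use only the following assumption.

**Assumption 1 (Exchangeability).** The agents' datasets are independent. At each agent, the null samples and null test points are exchangeable given the novelties and their positions.

Power is studied in the following model.

**Assumption 2 (Rare Gaussian novelties).** We have $Y_i^{(j)}\sim\mathcal N(\nu^{(j)},I_d)$ and
$$X_i^{(j)}=\nu^{(j)}+\xi_i^{(j)}\mu+Z_i^{(j)},\qquad \xi_i^{(j)}\sim\mathrm{Bern}(\varepsilon),\quad Z_i^{(j)}\sim\mathcal N(0,I_d),$$
with all $Y,\xi,Z$ independent. The unknown parameter ranges over the set $\Theta$ in which the $\nu^{(j)}$ are arbitrary and $\rho\le\|\mu\|\le2\rho$. For fixed $a,b,\kappa,\beta>0$ and $r>1$, as $d\to\infty$,
$$\varepsilon=d^{-a},\quad m=\lceil d^b\rceil,\quad K=\lceil d^\kappa\rceil,\quad B=\lceil d^\beta\rceil,\quad 2r\log(1/\varepsilon)\le\rho^2\le d^{o(1)}.$$

Since $r>1$, an agent that knows $\mu$ can separate novelties from nulls. The difficulty is to learn $\mu$.

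### C. Baselines

Each natural strategy has an effective number of novelties, which must exceed $d$.

1. *Pooling* uses all $\varepsilon N$ novelties.
2. *Local learning* uses $n_{\rm loc}=\varepsilon m$.
3. *Averaging* estimates a mean shift $\varepsilon\mu$ from about $\min(B,d)$ coordinates per agent. This gives $n_{\rm avg}=\varepsilon^2N\min(1,B/d)$.
4. *Forwarding* sends about $B/d$ records per agent. This gives $n_{\rm raw}=\varepsilon K\min(m,\lfloor B/d\rfloor)$.

Define the constant $\omega=\omega(a,b,\kappa,\beta)$ by
$$\max\{n_{\rm loc},n_{\rm avg},n_{\rm raw}\}=d^{\,\omega+o(1)}.$$

## III. Methods

### A. Step 1: Data Splitting

Let $n_0=\lceil\log d\rceil$ and $m_0=\lfloor m/n_0\rfloor$. We omit the agent's index. Each agent reserves its first $m_0$ test points for training and never rejects them. It forms $m_0$ disjoint groups of $n_0$ points from $Y_{m+1},\dots,Y_{2m}$. The training vector $U_i$ is $X_i$ minus the mean of the $i$th group. The agent also computes the mean $\bar Y$ of $Y_1,\dots,Y_{m_0}$.

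### B. Step 2: Quantized Exchange

Numbers are clipped to $[-d,d]$ and rounded to multiples of $\varepsilon/d$, at a cost of $b_0=O(\log d)$ bits each. Put $B'=\lfloor B/(2b_0)\rfloor$ and $t_0=\sqrt{(1+r)\log(1/\varepsilon)}$. Each agent obtains a unit vector $\hat u$ from the mode with the largest effective number.

- *Local.* The agent chooses $\hat u$ to maximize the number of its own quantized $U_i$ with $\langle U_i,\hat u\rangle\ge t_0$.
- *Averaging.* Each agent sends $\min(B',d)$ coordinates of the mean of its $U_i$. Coordinates are assigned cyclically, so each is reported at least $K'=\lfloor K\min(B',d)/d\rfloor$ times. Averaging $K'$ reports per coordinate and normalizing gives $\hat u$.
- *Forwarding.* Each agent sends $\min(m_0,\lfloor B'/d\rfloor)$ quantized vectors $U_i$. The rule of the local mode is applied to all vectors sent.

### C. Step 3: Global FDR Control via Counts

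An agent *flags* $x$ if $\langle x-\bar Y,\hat u\rangle\ge t_0$. For $i>m_0$, call the pair $(X_i,Y_i)$ *positive* if only $X_i$ is flagged and *negative* if only $Y_i$ is flagged. Each agent announces its two counts, which fits in the remaining budget for large $d$. Let $N_+$ and $N_-$ be the network totals. If
$$1+N_-\le\alpha N_+,\tag{1}$$
the test points of all positive pairs are rejected. Otherwise nothing is rejected. This is the counting rule of Barber and Candès [13], which was used over networks in [6].

### D. Theoretical Guarantees

**Theorem 1 (Global FDR control).** Under Assumption 1, the protocol has $\mathrm{FDR}\le\alpha$.

*Proof.* We use the argument of [13]. Condition on everything except the order within the null pairs $(X_i,Y_i)$, $i>m_0$. The flagging rules are then fixed, and the orders are independent and uniform. Suppose $n$ null pairs have exactly one flagged member. The number $V_+$ of positive ones is $\mathrm{Bin}(n,1/2)$. By (1), $\mathrm{FDP}\le\alpha V_+/(1+n-V_+)$, which has mean $\alpha(1-2^{-n})$. ∎

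Our main result shows that no protocol succeeds in a larger region.

**Theorem 2 (Sharp threshold).** Suppose Assumption 2 holds, and fix $\alpha\in(0,1)$.

(i) If $\omega>1$ and $\beta\neq1$, the protocol above has $\mathrm{Pow}\to1$ and $\mathrm{FDR}\to0$, uniformly over $\Theta$.

(ii) If $\omega<1$, every sequence of $B$-bit protocols satisfies
$$\limsup_{d\to\infty}\ \inf_\Theta\,(\mathrm{Pow}-\mathrm{FDR})\le0.\tag{2}$$
This holds even if every $\nu^{(j)}$ is known to be zero. In particular, a protocol with FDR at most $\alpha$ has worst-case power at most $\alpha+o(1)$.

The converse is proved in the *Bayes model*
$$\nu^{(j)}=0,\qquad\mu\sim\mathcal N(0,\theta^2I_d),\qquad\theta^2=2\rho^2/d,$$
in which the parameter lies in $\Theta$ with probability tending to one. The proof also shows what a successful protocol must reveal.

**Definition 2 (Exposure).** In the Bayes model, consider an observer who follows the transcript and knows an agent's novelties and their positions. A null test point of that agent is *$J$-exposed* if, at some time, the observer's posterior density for it exceeds $e^J$ times its prior density at the true value.

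A protocol is *$\lambda$-differentially private* if, for every value of the public randomness, changing one test point changes the probability of any transcript by a factor of at most $e^\lambda$.

**Theorem 3 (Records must be disclosed).** Suppose Assumption 2 holds with any $\beta$. Fix $\delta\in(0,1/2)$, and suppose $\max\{\varepsilon m,\varepsilon^2N\}\le d^{1-2\delta}$. If the expected number of $d^{1-\delta}$-exposed null test points is at most $d^{1-2\delta}/\varepsilon$, then (2) holds. In particular, (2) holds for all $\lambda$-differentially private protocols, even with $\lambda=d^{1-\delta}$.

Both converses rest on the next lemma. Let $\gamma=\mathcal N(0,I_d)$, and let $\mathrm{He}_l$ be the probabilists' Hermite polynomials. The likelihood ratio of a novelty and its degree-$k$ truncation are
$$\ell_\mu(x)=e^{\langle\mu,x\rangle-\|\mu\|^2/2},\qquad L_\mu(x)=\sum_{l=0}^k\frac{\|\mu\|^l}{l!}\,\mathrm{He}_l\!\left(\frac{\langle\mu,x\rangle}{\|\mu\|}\right).$$

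**Lemma 1 (Only low degrees are visible).** Fix $\delta\in(0,1/2)$ and $k\ge1$. Let $J=d^{1-\delta}$ and $\theta=d^{-1/2+o(1)}$. Let $x,y\sim\gamma$ be independent. Suppose they are also conditionally independent given a random element $O$, with densities $f_O$ and $g_O$ relative to $\gamma$. Let $u=u(O,x)$ and $v=v(O,y)$ take values in $[-1,1]$, with $u=0$ when $f_O(x)>e^J$ and $v=0$ when $g_O(y)>e^J$. Then, for all large $d$, uniformly in $O,u,v$,
$$\big|\mathbb E\big[uv\,\big(\ell_{\theta y}(x)-L_{\theta y}(x)\big)\big]\big|\le d^{-\delta k/9}.$$

Lemma 1 is a higher-order relative of the Gap-Hamming lower bound [14], [15]. Its error can be made smaller than any fixed power of $d$, so it can be summed over all records in the network. As in [16], it requires cancellation between transcripts. We obtain this by making the signal strength complex. Normalization controls the real axis, the sharp Hausdorff–Young inequality controls the imaginary axis, and the maximum principle combines the two. The last step borrows from the proof of Hardy's uncertainty principle [17].

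Theorem 2(i) is proved in Appendix B, Lemma 1 in Appendix C, and the converses in Appendices D and E.

## IV. Communication and Quantization

Suppose no agent can succeed alone, that is, $b-a<1$. Table I gives the critical total sample size from Theorem 2, up to factors $d^{o(1)}$.

**Table I. Critical sample size**

| Bits per agent | Critical $N$ | Optimal mode |
|---|---|---|
| $B\ll d$ | $d^2/(\varepsilon^2B)$ | averaging |
| $d\ll B\ll\varepsilon md$ | $d/\varepsilon^2$ | averaging |
| $\max(d,\varepsilon md)\ll B\ll md$ | $md^2/(\varepsilon B)$ | forwarding |
| $B\gg md$ | $d/\varepsilon$ | forwarding |

The last row is also the threshold for pooled data, by Case 1 of Appendix E. Although the optimal score has only $d$ parameters, reaching that threshold takes $md^{1-o(1)}$ bits per agent.

For example, let $\varepsilon=1/d$ and $m=d^{3/2}$. Pooling needs about $d^{1/2}$ agents. Every protocol with a budget between $d$ and $d^{3/2}$ bits needs about $d^{3/2}$ agents, and the gap closes only at $B\approx d^{5/2}$.

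**Remark 1.** This is consistent with the simulations in [8], where $d=20$, a tenth of the points are novelties, and isolated agents already have high power. In our setting too, $O(\log d)$ bits per number suffice. The loss comes from summarizing many records in one short message.

**Remark 2.** The results concern exponents. They do not cover $\omega=1$, achievability at $\beta=1$, or the gain from knowing that $\mu$ is sparse. We do not claim that the halfspace search in Step 2 runs in polynomial time. Theorem 1 treats a point as null relative to its own agent. The converses use identical nulls, so they also apply to composite nulls formed from the agents' distributions.

## Appendix A. Conventions and Standard Facts

We write $x\lesssim y$ if $x\le d^{o(1)}y$. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. All such estimates are uniform over protocols, and $d$ is always large.

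**(F1)** [18] Let $1<p\le2$ and $1/p+1/q=1$. Among nonzero $F\in L^p(\mathbb R^d)$, the ratio $\|\hat F\|_q/\|F\|_p$ is maximized by the standard Gaussian density.

**(F2)** [19], [20] Let $\mu\sim\mathcal N(0,\theta^2I_d)$, and let $W$ take finitely many values with smooth positive likelihoods. Then
$$I(\mu;W)\le\tfrac{\theta^2}{2}\,\mathbb E\|\nabla_\mu\log\mathbb P(W\mid\mu)\|^2.$$
This is the Gaussian log-Sobolev inequality applied to each likelihood and summed.

**(F3)** If $\mathbb E_Qe^{\langle w,\Psi\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$, then $\|\mathbb E_P\Psi\|^2\le2\sigma^2\mathrm{KL}(P\|Q)$. For any event $E$, we have $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. If $Q$ is a product measure, $\mathrm{KL}(P\|Q)$ is at least the sum of the marginal divergences.

**(F4)** A $d\times n$ standard Gaussian matrix has operator norm at most $2\sqrt d+\sqrt n$, except with probability $e^{-d/2}$.

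**(F5)** [21, Thm. 5.1] Let $P_n$ be the empirical law of $n>d$ independent draws from a law $P$ on $\mathbb R^d$, and let $\Delta_n=d\log(n)/n$. With probability at least $1-1/d$, all halfspaces $H$ satisfy
$$|P_n(H)-P(H)|\le C\big(\sqrt{P(H)\Delta_n}+\Delta_n\big),$$
where $C$ is an absolute constant.

## Appendix B. Proof of Theorem 2(i)

Take any sequence of parameters in $\Theta$. Across the network, the $U_i$ are independent copies of $\xi\mu+\mathcal N(0,\sigma^2I_d)$, where $\sigma^2=1+1/n_0$. Clipping has negligible probability, and rounding moves a vector by at most $\varepsilon/\sqrt d$. Also $\|\mu\|-t_0\to\infty$, because $r>1$. We first show that
$$\langle\mu,\hat u\rangle-t_0\to\infty\quad\text{in probability}.\tag{3}$$
The law of $\hat u$ is the same at every agent.

*Averaging.* In this mode $n_{\rm avg}\ge n_{\rm loc}$, so $K\min(1,B/d)\ge1/\varepsilon$. Hence $K'\to\infty$ and $\varepsilon^2K'm_0=d^{\omega+o(1)}$. Before quantization, the averaged vector $\hat\mu$ satisfies
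$$\mathbb E\|\hat\mu/\varepsilon-\mu\|^2\le\frac{\|\mu\|^2}{\varepsilon K'm_0}+\frac{\sigma^2d}{\varepsilon^2K'm_0}\to0.$$
Rounding changes $\hat\mu/\varepsilon$ by at most $d^{-1/2}$. This gives (3).

*Local and forwarding.* The number $n$ of vectors used satisfies $\varepsilon n=d^{\omega+o(1)}$. For forwarding this uses $\beta>1$, which holds because $\beta\ne1$ and $n_{\rm raw}>0$. Thus $\Delta_n=o(\varepsilon)$.

Let $P$ be the law of a quantized vector, let $H_u=\{x:\langle x,u\rangle\ge t_0\}$, and let $\Phi$ be the standard normal distribution function. Since $1-\Phi((t_0-1)/\sigma)=o(\varepsilon)$, uniformly over unit vectors $u$,
$$\Phi\Big(\frac{\langle\mu,u\rangle-t_0-1}{\sigma}\Big)-o(1)\le\frac{P(H_u)}{\varepsilon}\le\Phi\Big(\frac{\langle\mu,u\rangle-t_0+1}{\sigma}\Big)+o(1).$$
By (F5), $\sup_u|P_n(H_u)-P(H_u)|=o_P(\varepsilon)$. Comparison with $u=\mu/\|\mu\|$ gives $P(H_{\hat u})\ge\varepsilon(1-o_P(1))$. The upper bound in the display then gives (3).

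*Power.* For $i>m_0$, conditionally on $\hat u$ and $\xi_i$,
$$\langle X_i-\bar Y,\hat u\rangle\sim\mathcal N\big(\xi_i\langle\mu,\hat u\rangle,\,1+1/m_0\big).$$
The same holds for $Y_i$ with mean zero. So a null point is flagged with probability $o(\varepsilon)$, and a novelty with probability $1-o(1)$.

We have $m_0/m\to0$. Also $\varepsilon N\to\infty$, so $N_1=\varepsilon N(1+o_P(1))$. By Markov's inequality, the negative pairs, the positive null pairs, and the novelties outside positive pairs each number $o_P(\varepsilon N)$. Hence (1) holds with probability tending to one, and $\mathrm{TDP}\to1$ and $\mathrm{FDP}\to0$ in probability. Both are bounded, so their means converge. ∎

## Appendix C. Proof of Lemma 1

For complex $z$, put
$$\ell_{zy}(x)=e^{z\langle x,y\rangle-z^2\|y\|^2/2},\qquad H(z)=\mathbb E[uv\,\ell_{zy}(x)].$$
For $|z|\le1/3$ the integrand is dominated by the integrable function $e^{(\|x\|^2+\|y\|^2)/4}$, so $H$ is analytic on $|z|<1/3$. By the Hermite generating function, the quantity in the lemma is the remainder at $z=\theta$ of the degree-$k$ Taylor expansion of $H$.

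Let $f=u(O,\cdot)f_O$ and $g=v(O,\cdot)g_O$. Unless stated otherwise, norms are taken in $L^p(\gamma)$. Both functions have $L^1$ norm at most $1$ and supremum at most $e^J$. Hence
$$\|f\|_p,\ \|g\|_p\le e^{J(1-1/p)},\qquad1\le p\le\infty.\tag{4}$$
With $T_zf(y)=\int f(x)\ell_{zy}(x)\,d\gamma(x)$, conditional independence gives
$$H(z)=\mathbb E_O\int g\,T_zf\,d\gamma.\tag{5}$$
Set $z_0=d^{-\delta/4}$ and $M=d^{1-\delta/2}$, so that $M=dz_0^2$ and $J=Mz_0^2=dz_0^4$.

*Step 1: the real axis.* Since $x$ and $y$ are independent, $|H(z)|\le\mathbb E\,\ell_{zy}(x)=1$ for real $z$.

*Step 2: the imaginary axis.* Let $0<\eta\le z_0$, $q=\eta^{-2}$ and $p=1/(1-\eta^2)\le2$. Let $\phi$ be the Lebesgue density of $\gamma$. The Fourier transform of $f\phi$ at $w$ is $e^{-\|w\|^2/2}T_{\mathrm i}f(w)$. Apply (F1) to $f\phi$ and substitute $w=\eta y$. This gives
$$\|T_{\mathrm i\eta}f\|_q\le\Big(\int|f|^p\,G\,d\gamma\Big)^{1/p}\le e^{J\eta^2}\Big(\int|f|\,G\,d\gamma\Big)^{1/p},\tag{6}$$
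where $G(x)=p^{d/2}e^{-(p-1)\|x\|^2/2}$ is the density of $\mathcal N(0,I_d/p)$ relative to $\gamma$.

Take $s=z_0^2/\eta^2\ge1$. Using $c-c^2/2\le\log(1+c)\le c$ for $c\ge0$, and $p-1\le2\eta^2$, we get
$$\log\|G\|_s=\frac d2\Big[\log p-\frac{\log(1+s(p-1))}{s}\Big]\le\frac{ds(p-1)^2}{4}\le M\eta^2.$$
By Hölder's inequality and (4),
$$\int|f|\,G\,d\gamma\le e^{J/s+M\eta^2}=e^{2M\eta^2}.$$
Now apply Hölder's inequality in (5), with $\|g\|_p\le e^{J\eta^2}$ and (6). This gives $|H(\mathrm i\eta)|\le e^{4M\eta^2}$. The same bound holds at $-\mathrm i\eta$ by conjugation.

*Step 3: the circle $|z|=z_0$.* Let $\mathcal K(x,x')=\int\ell_{zy}(x)\ell_{\bar zy}(x')\,d\gamma(y)$. By Cauchy–Schwarz,
$$\|T_zf\|_2^2\le\|f\|_2^2\,\|\mathcal K\|_{L^2(\gamma\otimes\gamma)}.$$
Since $\int\ell_{zy}\ell_{\bar zy'}\,d\gamma=e^{|z|^2\langle y,y'\rangle}$,
$$\|\mathcal K\|_{L^2(\gamma\otimes\gamma)}^2=\iint e^{2z_0^2\langle y,y'\rangle}d\gamma(y)\,d\gamma(y')=(1-4z_0^4)^{-d/2}\le e^{4J}.$$
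Thus $\|T_zf\|_2\le e^J\|f\|_2$. By (4) and (5), $|H(z)|\le e^{2J}=e^{2Mz_0^2}$.

*Step 4: the maximum principle.* We have shown that $\log|H(z)|\le4M|z|^2$ on the boundary of each quadrant of the disc $|z|\le z_0$. Put $c=2-\delta/2$. In the first quadrant, the function
$$\frac{4M}{\cos(c\pi/4)}\,\mathrm{Re}\big[(e^{-\mathrm i\pi/4}z)^{c}\big]$$
is harmonic and continuous up to the boundary. It is at least $4M|z|^c\ge4M|z|^2$, so it majorizes the subharmonic function $\log|H|$. The other quadrants are treated in the same way. Therefore
$$\log|H(z)|\le C_\delta M|z|^{2-\delta/2},\qquad|z|\le z_0.$$

Let $z_1=d^{-1/2+\delta/8}\le z_0$. Then $Mz_1^{2-\delta/2}=d^{-\delta^2/16}\le1$, so $|H|\le e^{C_\delta}$ on the circle $|z|=z_1$. By Cauchy's estimates, the Taylor remainder is at most $e^{C_\delta}\sum_{l>k}(\theta/z_1)^l$. Since $\theta/z_1=d^{-\delta/8+o(1)}$, this is at most $d^{-\delta k/9}$. ∎

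## Appendix D. The Information in a Transcript

Work in the Bayes model and fix the public randomness. The null samples are independent of everything else, so we count them as private randomness. Fix $\delta\in(0,1/2)$ and assume
$$\varepsilon m\le d^{1-2\delta},\qquad n_{\rm avg}\le d^{1-2\delta}.\tag{7}$$
Put $J=d^{1-\delta}$, $J_0=J/6$ and $\varepsilon'=\varepsilon/(1-\varepsilon)$. Fix $k$ so large that $\zeta:=d^{-\delta k/9}\le(dN)^{-10}$.

Lemma 1 applies only while little is known about $\mu$. We therefore add a referee who stops the protocol once it has learned too much. We then show that the referee rarely acts unless many records are exposed.

### 1. The stopped protocol

For a node $t$, let $c_{j,t}(X^{(j)})\in[0,1]$ be the probability, over its private randomness, that agent $j$ writes its bits on the path to $t$. Given the test data, node $t$ is reached with probability $\prod_jc_{j,t}$. Define
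$$A_{j,t}(\mu)=\mathbb E[c_{j,t}\mid\mu],\qquad P_t(\mu)=\prod_jA_{j,t}(\mu),$$
$$\bar P_t=\mathbb EP_t(\mu),\qquad\iota_t(\mu)=\log\frac{P_t(\mu)}{\bar P_t}.$$
Discard nodes with $\bar P_t=0$. At the other nodes every $A_{j,t}$ is smooth and positive, because the laws of the data for different $\mu$ are mutually absolutely continuous.

The referee knows $\mu$. At each node $t$ reached, including the root and the leaf, it stops the protocol with probability
$$h_t(\mu)=\frac1{1+e^{J_0-\iota_t(\mu)}}.$$
Let $W$ record the last node $\tau$ and whether the referee stopped there. For an outcome $w$ with last node $t$,
$$\mathbb P(W=w\mid\mu,\text{test data})=\Gamma_w(\mu)\prod_jc_{j,t}(X^{(j)}),\tag{8}$$
where $\Gamma_w$ is the product of the probabilities of the referee's decisions.

Fix an agent $j$ and drop its index from the data. Let $D=(\xi_i,\xi_iX_i)_{i\le m}$ list its novelties, and let $D_i$ be $D$ without entry $i$. Define
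$$\bar A_t(D)=\mathbb E[c_{j,t}\mid D],\qquad f_{i,t}(x)=\frac{\mathbb E[c_{j,t}\mid D_i,X_i=x]}{\int\mathbb E[c_{j,t}\mid D_i,X_i=x']\,d\gamma(x')}.$$
Set $f_{i,t}=1$ if the denominator vanishes. These expectations integrate only null points, so they do not involve $\mu$. When $\xi_i=0$, the function $f_{i,t}$ is the density ratio in Definition 2.

For every $i$, null or not, let $\chi_i=\mathbf 1\{f_{i,\tau}(X_i)>e^J\}$. This is a function of $(W,D_i,X_i)$. Put
$$n_{\exp}^{(j)}=\sum_i\mathbb E[(1-\xi_i)\chi_i],\qquad n_{\exp}=\sum_jn_{\exp}^{(j)}.$$

We will use the three bounds
$$\mathbb E\frac{A_{j,\tau}(0)}{A_{j,\tau}(\mu)}\le1,\qquad\mathbb E\frac1{A_{j,\tau}(\mu)}\le2^B,\qquad\mathbb E\frac1{\bar A_\tau(D)}\le2^B.\tag{9}$$
For the first, replace agent $j$'s data by noise and leave the referee's probabilities unchanged. This gives $\sum_w\Gamma_w(\mu)A_{j,t}(0)\prod_{j'\ne j}A_{j',t}(\mu)\le1$. For the other two, replace its bits by fair coins. This gives $\sum_w\Gamma_w(\mu)\prod_{j'\ne j}A_{j',t}(\mu)\le2^B$. In each case (8) then yields the bound.

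Let $\mathcal G$ be the event that all of the following hold:

- $\|\mu\|\le2\rho$, and $|\langle Z_i,\mu\rangle|\le\|\mu\|\log d$ for all $i$;
- the agent has at most $2d^{1-2\delta}$ novelties;
- the matrix with columns $Z_i$ has norm at most $3\sqrt{d+m}$, and its submatrix with $\xi_i=1$ has norm at most $3\sqrt d$.

By (7), (F4) and Gaussian and binomial tail bounds, $\mathbb P(\mathcal G^c)$ is negligible. By Cauchy–Schwarz, any variable with a polynomially bounded second moment contributes negligibly on $\mathcal G^c$. On $\mathcal G$ we have $|L_\mu(X_i)|\lesssim1$ at every null point.

### 2. The posterior stays spread out

**Lemma 2.** Let $\mathcal E(w,\xi,X)\subset\mathbb R^d$ be a measurable family of sets, indexed by the outcome and agent $j$'s labeled data. If each set has prior measure at most $e^{-J}$, then $\mathbb P(\mu\in\mathcal E(W,\xi,X))$ is negligible.

*Proof.* Let $\mathcal M$ be the measure on $(w,\xi,X)$ with density $\bar P_t\,c_{j,t}(X)/A_{j,t}(0)$ relative to the product of counting measure, $\mathrm{Bern}(\varepsilon)^{m}$ and $\gamma^m$. The $\bar P_t$ sum to at most one at each depth, so $\mathcal M$ has mass at most $2(KB+1)$. By (8), the law of $(\mu,W,\xi,X)$ has density at most
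$$\prod_{i:\xi_i=1}\ell_\mu(X_i)\ \cdot\ \frac{A_{j,\tau}(0)}{A_{j,\tau}(\mu)}\ \cdot\ e^{\iota_\tau(\mu)}$$
relative to the product of the prior and $\mathcal M$.

On $\mathcal G$, the logarithm of the first factor is at most $2d^{1-2\delta}(2\rho\log d+2\rho^2)\le J_0$. By (9), the second factor exceeds $e^{J_0}$ with probability at most $e^{-J_0}$.

For the third factor, note that $\iota=0$ at the root. If $\iota_\tau>3J_0$, one of two events has occurred.

- The referee passed a node with $\iota_t\ge2J_0$. This has probability at most $(KB+1)e^{-J_0}$.
- The last step increased $\iota$ by more than $J_0$. Since $P_t(\mu)$ does not increase along a path, $\bar P_\tau$ is then less than $e^{-J_0}$ times its value at the parent. Such nodes are reached with total probability at most $2KBe^{-J_0}$.

Thus the density is at most $e^{5J_0}$ outside an event of negligible probability. The remaining contribution to $\mathbb P(\mu\in\mathcal E)$ is at most $2(KB+1)e^{5J_0-J}$, which is negligible. ∎

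### 3. Replacing novelties by weighted nulls

**Lemma 3.** For all $u=u(W,D_i,X_i)$ and $v=v(W,D_i,\mu)$ with values in $[-1,1]$,
$$\Big|\mathbb E\Big[\big(\xi_i-\varepsilon'(1-\xi_i)L_\mu(X_i)\big)(1-\chi_i)\,uv\Big]\Big|\le\zeta.\tag{10}$$
Consequently,
$$\sum_i\mathbb E[\xi_i\chi_i]\lesssim\varepsilon\,n_{\exp}^{(j)}+m\zeta.\tag{11}$$

*Proof.* Let $\mathbb Q=\mathbb P(\cdot\mid\xi_i=0)$ and $O=(W,D_i)$. Under $\mathbb Q$, the vectors $x=X_i$ and $y=\mu/\theta$ are independent with law $\gamma$. By (8), the likelihood of $O$ given $(x,y)$ is
$$\mathbb E[c_{j,t}\mid D_i,X_i=x]\ \times\ p(D_i\mid\mu)\,\Gamma_w(\mu)\prod_{j'\ne j}A_{j',t}(\mu).$$
The first factor does not involve $y$, and the second does not involve $x$. So $x$ and $y$ are conditionally independent given $O$, with densities $f_{i,\tau}$ and some $g_O$.

For each value of $O$, the set $\{g_O>e^J\}$ has $\gamma$-measure at most $e^{-J}$. By Lemma 2 and Cauchy–Schwarz, replacing $v$ by $v'=v\mathbf 1\{g_O(y)\le e^J\}$ changes the expectation in (10) negligibly.

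Given $\xi_i=1$, the law of $(\mu,X_i,O)$ has density $\ell_\mu(X_i)$ relative to its law under $\mathbb Q$. The modified expectation therefore equals
$$\varepsilon\,\mathbb E_{\mathbb Q}\big[(\ell_\mu(X_i)-L_\mu(X_i))\,(1-\chi_i)u\,v'\big].$$
By Lemma 1 this is at most $\varepsilon\zeta$ in absolute value, which proves (10).

Since $\int L_\mu\,d\gamma=1$, the variable $\xi_i-\varepsilon'(1-\xi_i)L_\mu(X_i)$ has mean zero. So (10) with $u=v=1$ gives
$$\mathbb E[\xi_i\chi_i]\le\varepsilon'\,\mathbb E[(1-\xi_i)\chi_iL_\mu(X_i)]+\zeta.$$
Bounding $L_\mu$ on $\mathcal G$ and summing over $i$ gives (11). ∎

Thus, until the referee acts, an agent cannot expose novelties at a much higher rate than nulls.

### 4. The Fisher information of one agent

**Lemma 4.** Let $s_j=\nabla\log A_{j,\tau}(\mu)$. Then
$$\mathbb E\|s_j\|^2\lesssim\varepsilon^2m\min(B,d)+\varepsilon d\,n_{\exp}^{(j)}+1/K.$$

*Proof.* By (8), the law of $(\xi,X)$ given $(W,\mu)$ has density $c_{j,\tau}/A_{j,\tau}(\mu)$ relative to its law given $\mu$. Differentiating under the integral gives
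$$s_j=\mathbb E\Big[\sum_i\xi_i(X_i-\mu)\,\Big|\,W,\mu\Big].$$
Define
$$\begin{aligned}
\Psi_1&=\varepsilon'\sum_i(1-\xi_i)L_\mu(X_i)(X_i-\mu),\\
\Psi_2&=\sum_i\xi_i\chi_iZ_i,\\
\Psi_3&=\varepsilon'\sum_i(1-\xi_i)\chi_iL_\mu(X_i)(Z_i-\mu),\\
\Psi_4&=\sum_i\big(\xi_i-\varepsilon'(1-\xi_i)L_\mu(X_i)\big)(1-\chi_i)(X_i-\mu).
\end{aligned}$$
Then $\sum_i\xi_i(X_i-\mu)=\Psi_1+\Psi_2-\Psi_3+\Psi_4$. It suffices to bound $\mathbb E\|\bar\Psi_l\|^2$ for each $\bar\Psi_l=\mathbb E[\Psi_l\mid W,\mu]$.

*The low-degree term.* Since $k\ge1$, we have $\int L_\mu(x)(x-\mu)\,d\gamma=0$. Given $\mu$, the summands of $\Psi_1$ are therefore independent and centered. Hence $\mathbb E\|\Psi_1\|^2\lesssim\varepsilon^2md$, and the component of $\Psi_1$ along $\mu$ has second moment $\lesssim\varepsilon^2m$.

Let $\Psi^\perp$ be the component orthogonal to $\mu$. Condition on $\mu$, the labels and all $\langle Z_i,\mu\rangle$. Then $\Psi^\perp$ is a centered isotropic Gaussian on $\mu^\perp$, with variance
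$$\sigma_1^2=\varepsilon'^2\sum_i(1-\xi_i)L_\mu(X_i)^2$$
in each direction. On $\mathcal G$ we have $\sigma_1\le\bar\sigma$ for a deterministic $\bar\sigma$ with $\bar\sigma^2\lesssim\varepsilon^2m$. Apply (F3) to $\Psi^\perp\mathbf 1\{\sigma_1\le\bar\sigma\}$ given $\mu$, and use $c_{j,\tau}\le1$:
$$\big\|\mathbb E[\Psi^\perp\mathbf 1\{\sigma_1\le\bar\sigma\}\mid W,\mu]\big\|^2\le2\bar\sigma^2\log\frac1{A_{j,\tau}(\mu)}.$$
By (9) and Jensen's inequality, the right side has mean at most $2\bar\sigma^2B$. The part with $\sigma_1>\bar\sigma$ is negligible. Together with the first bound, this gives
$$\mathbb E\|\bar\Psi_1\|^2\lesssim\varepsilon^2m\min(B,d).$$

*The exposed points.* On $\mathcal G$, the operator norm bounds give
$$\|\Psi_2\|^2\le9d\sum_i\xi_i\chi_i,\qquad\|\Psi_3\|^2\lesssim\varepsilon^2(d+m)\sum_i(1-\xi_i)\chi_i.$$
By Jensen's inequality, (11) and $\varepsilon m\le d$,
$$\mathbb E\|\bar\Psi_2\|^2+\mathbb E\|\bar\Psi_3\|^2\lesssim\varepsilon d\,n_{\exp}^{(j)}+1/K.$$

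*The remainder.* Fix a coordinate $l$, and let $v_l(W,\mu)$ be the sign of $(\bar\Psi_4)_l$. Then $\mathbb E|(\bar\Psi_4)_l|=\mathbb E[(\Psi_4)_lv_l]$. Clip $X_{i,l}$ and $\mu_l$ to $[-d,d]$ in the factor $X_{i,l}-\mu_l$, at negligible cost. Apply (10) with $(u,v)=(X_{i,l}/d,\ v_l)$ and with $(u,v)=(1,\ v_l\mu_l/d)$, using the clipped values. Summing over $i$ and $l$ gives $\mathbb E\|\bar\Psi_4\|\le3md^2\zeta$.

The triangle inequality gives $\mathbb E\|\bar\Psi_4\|^3\lesssim(m\sqrt d)^3$. By the choice of $\zeta$,
$$\mathbb E\|\bar\Psi_4\|^2\le\big(\mathbb E\|\bar\Psi_4\|\;\mathbb E\|\bar\Psi_4\|^3\big)^{1/2}\le1/K.\qquad∎$$

### 5. The stopping probability

**Lemma 5.** $\mathbb P(\text{the referee stops})\lesssim d^{-\delta}+\varepsilon n_{\exp}/J$.

*Proof.* For fixed $\mu$, the score $\nabla\log\mathbb P(W\mid\mu)$ is the sum of the scores of the successive bits and referee decisions. These are martingale differences, so they are orthogonal. A bit of agent $j$ changes only the factor $A_{j,t}$, so the scores of that agent's bits sum to $s_j$. The bits therefore contribute
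$$\mathbb E\|\nabla\iota_\tau\|^2=\sum_j\mathbb E\|s_j\|^2$$
to the Fisher information.

The referee's decision at $t$ has score $(\mathbf 1\{\text{stop}\}-h_t)\nabla\iota_t$. Its conditional second moment is at most $h_t\|\nabla\iota_t\|^2$. Summed over the nodes reached, the decisions contribute at most $\mathbb E[\mathbf 1\{\text{stopped}\}\|\nabla\iota_\tau\|^2]$. By (F2), Lemma 4 and $\theta^2\lesssim1/d$,
$$I(\mu;W)\le\theta^2\sum_j\mathbb E\|s_j\|^2\lesssim n_{\rm avg}+\varepsilon n_{\exp}+1.$$

For each node, $e^{\iota_t(\mu)}$ has prior mean one. So the event $\{\iota_\tau(\mu)\ge J_0/2\}$ has probability at most $e^{-J_0/2}$ under the product of the marginals of $\mu$ and $W$. By (F3), its true probability is at most $2(I(\mu;W)+\log2)/J_0$. The referee stops at a node with $\iota_t<J_0/2$ with probability at most $(KB+1)e^{-J_0/2}$. The claim now follows from (7). ∎

## Appendix E. Proofs of Theorem 2(ii) and Theorem 3

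The rejections may use local data that never entered the transcript. The next lemma accounts for this.

**Lemma 6.** In the setting of Appendix D, the original protocol satisfies
$$\mathbb E[\mathrm{TDP}-\mathrm{FDP}]\le o(1)+d^{o(1)}\,\varepsilon n_{\exp}/J.$$

*Proof.* Let $R_0=\sqrt\varepsilon\,N$. If $R>R_0$, then $1-\mathrm{FDP}\le N_1/R_0$, and $\mathbb EN_1/R_0=\sqrt\varepsilon$. It therefore suffices to bound $\mathbb E[\mathrm{TDP}\,\mathbf 1\{R\le R_0\}]$.

*Case 1: $\varepsilon N\le J$.* This argument applies to any function of the pooled data. Fix a test point, and condition on all other test points and their labels. If $n$ of them are novelties, the posterior of $\mu$ is $\mathcal N(\bar\mu,\sigma_2^2I_d)$, where $\sigma_2^2=\theta^2/(1+n\theta^2)$. Moreover,
$$\mathbb E[\|\bar\mu\|^2\mid n]=d(\theta^2-\sigma_2^2)\le nd\theta^4.$$
The fixed point has law $\mathcal N(\bar\mu,(1+\sigma_2^2)I_d)$ if it is a novelty, and law $\gamma$ otherwise. The mean divergence of the first law from the second is at most $d\theta^4(\varepsilon N+1)/2\lesssim d^{-\delta}$.

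Apply Pinsker's inequality to the event that this point is rejected and $R\le R_0$. Summing over all points gives
$$\mathbb E[S\,\mathbf 1\{R\le R_0\}]\le\varepsilon'R_0+o(\varepsilon N)=o(\varepsilon N).$$

For $0<\eta<1/2$ we have $\mathbb P(0<N_1<\eta\varepsilon N)\le4\eta$. Indeed, the event is empty if $\eta\varepsilon N\le1$, and otherwise Chebyshev's inequality applies. Hence $\mathbb E[\mathrm{TDP}\,\mathbf 1\{R\le R_0\}]\le4\eta+o(1)/\eta$. Let $\eta\to0$ slowly.

*Case 2: $\varepsilon N>J$.* Run the original protocol to its leaf, with the referee flipping its coins along the path. Let $F$ indicate that the referee never stops. Let $\varphi_i$ indicate that agent $j$ rejects point $i$, and let $R^{(j)}$ be that agent's number of rejections. Define
$$u=F\,\mathbb E\big[\varphi_ie^{-R^{(j)}/R_0}\mid W,D_i,X_i\big],\qquad v=F\,\mathbb E\big[e^{-(R-R^{(j)})/R_0}\mid W,\mu\big].$$

Given $(W,\mu)$, the data and private randomness of different agents are independent. Given $(W,D_i,X_i)$, the law of agent $j$'s other null points and private randomness depends on neither $\mu$ nor $\xi_i$. Therefore
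$$\mathbb E\big[F\varphi_ie^{-R/R_0}\mid W,D_i,X_i,\xi_i,\mu\big]=uv.$$
By (10),
$$\mathbb E[\xi_iF\varphi_ie^{-R/R_0}]\le\mathbb E[\xi_i\chi_i]+\varepsilon'\,\mathbb E\big[(1-\xi_i)|L_\mu(X_i)|\varphi_ie^{-R/R_0}\big]+\zeta.$$
Sum over all points and agents. Using (11), the bound on $L_\mu$, and $Re^{-R/R_0}\le R_0$, we get
$$\mathbb E[FSe^{-R/R_0}]\lesssim\varepsilon n_{\exp}+\varepsilon R_0+1.$$

The event $N_1<\varepsilon N/2$ has negligible probability, and $\mathbf 1\{R\le R_0\}\le e^{1-R/R_0}$. Since $\varepsilon N>J$,
$$\mathbb E[F\,\mathrm{TDP}\,\mathbf 1\{R\le R_0\}]\lesssim\varepsilon n_{\exp}/J+\sqrt\varepsilon+1/J.$$
Adding the bound on $\mathbb P(F=0)$ from Lemma 5 completes the proof. ∎

The bound in Lemma 6 is uniform over protocols and linear in $n_{\exp}$, so it can be averaged over the public randomness. The prior gives $\Theta$ probability $1-o(1)$, and $|\mathrm{Pow}-\mathrm{FDR}|\le1$. Thus (2) follows whenever (7) holds and, on average over the public randomness,
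$$\varepsilon n_{\exp}\le d^{1-2\delta}.\tag{12}$$

**Proof of Theorem 2(ii).** Choose $\delta\in(0,1/2)$ with $\omega<1-3\delta$. If $\beta<1$, also require $\beta<1-\delta$. Then (7) holds, and it remains to check (12).

Given $(W,D)$, the null test points of agent $j$ have joint density $c_{j,\tau}/\bar A_\tau(D)$ relative to a product of copies of $\gamma$. This density is at most $1/\bar A_\tau(D)$, and its marginals are the $f_{i,\tau}$. For $x\ge0$,
$$x\log x-x+1\ge(J-1)\,x\,\mathbf 1\{x>e^J\}.$$
Integrate this inequality for each marginal. The last part of (F3), Jensen's inequality and (9) then give
$$(J-1)\,n_{\exp}^{(j)}\le\mathbb E\log\frac1{\bar A_\tau(D)}\le B.$$

If $\beta\ge1$, it follows that
$$\varepsilon n_{\exp}\le\varepsilon K\min\Big(m,\frac B{J-1}\Big)\le4d^{\delta}n_{\rm raw}\le d^{1-2\delta}.$$

If $\beta<1$, then $B\le J$. A null point has $\chi_i=1$ only if $1/\bar A_\tau(D)>e^J$. By (9), $n_{\exp}\le N2^Be^{-J}$, which is negligible. So (12) holds in both cases. ∎

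**Proof of Theorem 3.** The hypothesis gives (7), since $n_{\rm avg}\le\varepsilon^2N$. Every point counted by $n_{\exp}$ is $J$-exposed in the original protocol, so the assumed bound on exposure gives (12).

Now suppose the protocol is $\lambda$-differentially private with $\lambda\le J$. The privacy bound passes from leaves to all nodes by summation. At any node of positive probability, the other agents' factors cancel. Hence changing one test point changes $c_{j,t}$ by a factor of at most $e^\lambda$. It follows that $f_{i,t}\le e^\lambda\le e^J$, so no point is exposed and (12) holds. ∎
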